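# Self-Rectified Chattering: Asymptotically Sharp Limits on the Adaptation Rate of an Euler-Sampled Adaptive Disturbance Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how fast the gain of the adaptive disturbance observer of Koley and Roy may adapt when the sign of the estimation error is obtained, as they propose, from a backward difference. With the ideal sign, the error dynamics are stable for every adaptation rate $\mu$. We consider the noise-free forward Euler implementation on a chain of integrators, with fixed linear gains $\kappa,\lambda>0$, fixed leakage $\tau>0$ and sampling time $h\to0$. Global stability of the error dynamics gives way to exponential divergence at $\mu\sim\sqrt{8\tau(1+\kappa\lambda)/7}\,h^{-3/2}$. The cause is a ripple in the adaptive gain, which rectifies the chattering into positive feedback. Accuracy is lost earlier, at $\mu\sim2\kappa\tau/h$. The best worst-case sliding accuracy that any $\mu$ achieves against Lipschitz disturbances has order $h^{2/3}$.

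## I. Introduction

Sliding Mode Control (SMC) rejects a matched disturbance by switching with a gain that dominates it. When no bound is available, the gain is adapted online, often with a leakage term that lets it decrease again [2], [3]. Koley and Roy [1] place such a gain inside the observer of their Adaptive Disturbance Observer-based Full-Order Integral-Terminal SMC (ADO-FOITSMC). Their gain is driven by the sliding variable, but it multiplies the sign of a different signal, the disturbance estimation error. That error is not measured, so its sign is recovered from a backward difference of its integral, a device also used in [4]. The stability proof in [1] uses the ideal sign. We ask for which adaptation rates the recovered sign is an adequate substitute.

Several neighbouring questions have been studied. With a fixed gain, Euler discretisation is known to produce periodic chattering [5], [6], which implicit discretisation removes [7]. Implicit schemes with optimal accuracy are available when a bound on the disturbance rate is known [8], [9]. For adaptive gains, [10] examines the limits that sampling places on barrier-function adaptation. The closest result is [11], which gives ultimate bounds for the Euler implementation of a different adaptive observer and controller at sufficiently small sampling times. To our knowledge, no earlier work locates a stability boundary for the observer of [1] or describes the mechanism found here. That mechanism is a second-order averaging effect in the classical sense [12], with the vibration supplied by the loop itself.

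For the noise-free Euler implementation with fixed $\kappa,\lambda,\tau$ and small $h$, our contributions are the following.

- We find the asymptotically sharp stability threshold for $\mu$, of order $h^{-3/2}$. Below it the error dynamics are globally input-to-state stable. Above it there are solutions that start on the sliding manifold and diverge without any disturbance.
- We find a second asymptotically sharp threshold, of order $h^{-1}$, at which the worst-case sliding error jumps from order $h^{2/3}$ to at least order one.
- We show that $h^{2/3}$ is the best order attainable by tuning $\mu$.

Throughout, $C$ denotes a positive constant that may change between occurrences and is independent of $h$, $\mu$ and the solution. The symbols $O$, $o$ and $\asymp$ refer to $h\to0$, and index $j$ corresponds to time $jh$. We write
$$c=\min\{\kappa,\lambda,\tau\},\qquad c_0=1+\kappa\lambda,\qquad c_1=\kappa+\lambda .$$

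## II. Problem Formulation

Consider the chain $\dot x_i=x_{i+1}$ for $i<n$, with $\dot x_n=u+d(t)$. The controller of [1] is
$$
\begin{aligned}
&s=x_n-z,\qquad \dot z=u_{\rm eqv}(\mathbf x),\qquad u=u_{\rm eqv}(\mathbf x)-\kappa s-\hat d,\\
&\hat d=\lambda(x_n-\zeta),\qquad \dot\zeta=u+\hat d-(\hat k\sigma+s)/\lambda,\qquad \dot{\hat k}=-\tau\hat k+\mu|s|.
\end{aligned}
$$
Only the continuity of the terminal feedback $u_{\rm eqv}$ will be used. Ideally $\sigma=\operatorname{sgn}\tilde d$, where $\tilde d=d-\hat d$. In that case
$$\tfrac12\tfrac{d}{dt}(s^2+\tilde d^2)\le-\kappa s^2-\lambda\tilde d^2+|\dot d||\tilde d|,$$
so for bounded $\dot d$ the variables $s,\tilde d,\hat k$ are ultimately bounded for every $\mu\ge0$. The implementable version uses the increment of $\omega=x_n-\int(u+\hat d)\,dt$ over one sampling period.

**Assumption 1.** The disturbance is Lipschitz with an unknown constant $k$.

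**Assumption 2.** The state is sampled exactly with period $h$, and $u$ is held between samples. The variables $z,\zeta,\hat k$ and the integral in $\omega$ are advanced by the forward Euler rule, with $\hat k_0\ge0$ and $\sigma_j=\operatorname{sgn}(\omega_j-\omega_{j-1})$. The value $\sigma_0$, and each occurrence of $\operatorname{sgn}0$, may be either of $\pm1$.

Let $d_j$ be the mean of $d$ on $[jh,(j+1)h]$, and put
$$e_j=d_j-\hat d_j,\qquad w_j=(d_{j+1}-d_j)/h,\qquad q_j=h\hat k_j,\qquad \nu=\mu h .$$
Then $|w_j|\le k$ and $\omega_{j+1}-\omega_j=he_j$. The sampled error dynamics are exactly
$$
\begin{cases}
s_{j+1}=s_j+h(e_j-\kappa s_j),\\
e_{j+1}=e_j-q_j\sigma_j+h(w_j-\lambda e_j-s_j),\qquad \sigma_{j+1}=\operatorname{sgn}e_j,\\
q_{j+1}=q_j+h(\nu|s_j|-\tau q_j).
\end{cases}\tag{1}
$$
They are invariant under positive scaling of $(s,e,q,w)$ and under a change of sign of $(s,e,\sigma,w)$. Let $R_j=\max\{|s_j|,|e_j|,q_j\}$.

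**Definition 1 (Stability).** System (1) is *exponentially input-to-state stable* (ISS) if there are $K>0$ and $\vartheta\in(0,1)$, possibly depending on $h$ and $\mu$, such that every solution satisfies $R_j\le K(\vartheta^jR_0+k)$.

**Definition 2 (Sliding accuracy).** $U(h,\mu)$ is the supremum of $\limsup_j|s_j|$ over all initial states and all disturbances with $k=1$. By scaling, the accuracy for any $k>0$ is $kU(h,\mu)$.

Our goal is to determine how both properties depend on $\mu$.

## III. Stability Threshold with the Backward-Difference Sign

**Theorem 1.** *Fix $\kappa,\lambda,\tau>0$ and $\delta\in(0,1)$, and let*
$$\mu_c=\sqrt{\tfrac87\,\tau(1+\kappa\lambda)}\;h^{-3/2}.$$
*Under Assumptions 1 and 2, the following hold for all sufficiently small $h$.*

*(i) If $0\le\mu\le(1-\delta)\mu_c$, then (1) is exponentially ISS.*

*(ii) If $\mu\ge(1+\delta)\mu_c$, take $d\equiv0$, $s_0=0$ and $\sigma_0=-1$. For a nonempty open set of $(e_0,q_0)$, the gain $\hat k_j$ grows exponentially and the plant state is unbounded.*

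Put $\gamma=\frac78\mu^2h^3=\frac78\nu^2h$, so that $\mu=\mu_c$ means $\gamma=\tau c_0$. The proof uses three lemmas.

**Lemma 1.** *Let $f_j=h(w_j-s_j)$. For small $h$ and $j\ge1$,*
$$|e_{j+1}|\le\max\big\{|(1-\lambda h)e_j+f_j|-q_j,\ \ q_{j-1}+q_j+|f_{j-1}|+|f_j|\big\},\tag{2}$$
$$|s_j|+|e_j|\le C\big[(\exp(-cjh/2)+h)R_0+k+\max_{i<j}q_i\big].\tag{3}$$

*Proof.* By symmetry let $e_{j+1}\ge0$. If $\sigma_j=1$, the first bound in (2) applies. Otherwise $e_{j-1}\le0$, so $e_j\le q_{j-1}+|f_{j-1}|$ and the second applies.

For (3), let $Q$ and $S$ be the maxima of $q_i$ and $|s_i|$ over $i<j$. Put $\theta=2Q+2h(k+S)$ and $\check e_i=\operatorname{sgn}(e_i)\max\{|e_i|-\theta,0\}$. By (2), $|\check e_{i+1}|\le|(1-\lambda h)\check e_i+f_i|$ for $1\le i<j$. The matrix $\left(\begin{smallmatrix}1-\kappa h&h\\-h&1-\lambda h\end{smallmatrix}\right)$ has Euclidean norm at most $1-ch/2$. Hence
$$\|(s_{i+1},\check e_{i+1})\|\le(1-ch/2)\|(s_i,\check e_i)\|+h(\theta+k).$$
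Iterating gives $S\le C(R_0+Q+k+hS)$, and so $S\le C(R_0+Q+k)$. Substituting this into $\theta$ and iterating again gives (3). ∎

The next lemma lists the chattering patterns of $\xi_j=e_j/q_j$. Let $a_j$ be the 6-periodic sequence with
$$(a_0,\dots,a_5)=\tfrac12(1,3,1,-1,-3,-1).$$

**Lemma 2.** *On an interval of indices, let $|\xi_j|\le3$, $\sigma_{j+1}=\operatorname{sgn}\xi_j$ and $|\xi_{j+1}-\xi_j+\sigma_j|\le\varepsilon<\frac12$.*

*(a) Suppose $\operatorname{dist}(\xi_j,\mathbb Z)>\varepsilon$ throughout. After at most ten steps, and up to a shift of index, $|\xi_j-a_j|<\frac12$ and $\sigma_j=a_j-a_{j+1}$.*

*(b) Suppose $\xi_j=N_j+y_j$ with $N_j\in\mathbb Z$ and $|y_j|\le\frac14$ throughout. After at most ten steps, $(N_j)$ consists of alternately positive and negative lobes. Each lobe is either short, $\pm(0,1)$, or long, $\pm(0,1,2,1)$. It is short exactly when its sign equals $\operatorname{sgn}y$ at its first index.*

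*(c) For every $\eta>0$ there is $L$ such that, if $\varepsilon$ is small enough, the mean of any $L$ consecutive $\xi_j$ has modulus at most $\frac12+\eta$.*

*Proof.* In (a), let $N_j$ be the point of $\mathbb Z+\frac12$ nearest to $\xi_j$. In both (a) and (b), $N_{j+1}=N_j-\sigma_j$, and $\sigma_{j+1}=\operatorname{sgn}N_j$ when $N_j\ne0$. Within ten steps, $N_j$ therefore passes from $\mp\frac12$ to $\pm\frac12$ in case (a), or from $\mp1$ to $0$ in case (b). Iterating from there gives the stated patterns.

For (c), $\operatorname{dist}(\xi_j,\mathbb Z)$ changes by at most $\varepsilon$ per step. On $L$ steps, either (a) applies, or (b) applies with $|y_j|\le(L+1)\varepsilon$. The sequence $a_j$ has mean zero, and two consecutive lobes have mean $0$ or $\pm\frac12$. The mean of $\xi_j$ thus has modulus at most $\frac12+(L+1)\varepsilon+C/L$. ∎

We call two consecutive lobes a *cycle*, and the motion in (a) *locked*. To study locked motion, impose $\sigma_j=a_j-a_{j+1}$ and set
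$$E_j=e_j-q_ja_j,\qquad G_j=q_j/\nu,\qquad Z_j=(s_j,E_j,G_j).$$
This gives
$$
\begin{cases}
s_{j+1}=s_j+h(E_j-\kappa s_j)+\nu hG_ja_j,\\
E_{j+1}=E_j+h(w_j-\lambda E_j-s_j)+\nu hG_j(\tau a_{j+1}-\lambda a_j)-\nu h|s_j|a_{j+1},\\
G_{j+1}=G_j+h(|s_j|-\tau G_j).
\end{cases}\tag{4}
$$
A solution of (4) is a solution of (1), with $\sigma_0=-1$, as long as
$$|E_j|<\nu G_j/2.\tag{5}$$

**Lemma 3 (Rectification).** *Let $\gamma$ be bounded and $j\equiv0\pmod 6$. Then (4) gives*
$$Z_{j+6}=Z_j+6h\begin{pmatrix}E_j-\kappa s_j\\ \bar w_j-\lambda E_j-s_j+\gamma G_j\chi_j\\ |s_j|-\tau G_j\end{pmatrix}+O\big(h^{3/2}(\|Z_j\|+k)\big).\tag{6}$$
*Here $\bar w_j$ is the mean of $w$ over the six steps, $|\chi_j|\le C$, and $\chi_j=\pm1$ if $\pm s\ge0$ on those steps. For the linear version of (4), in which $|s|$ is replaced by $s$, formula (6) holds with the same replacement and $\chi_j=1$.*

*Proof.* Normalise $\|Z_j\|+k=1$. Since $\nu h=O(h^{1/2})$, the variables $s$ and $E$ vary by $O(h^{1/2})$ over six steps, and $G$ varies by $O(h)$. As $\sum_{i=0}^5a_i=0$, the terms containing $\nu hG$ sum to $O(h^{3/2})$.

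The last term in the equation for $E$ sums to $-\nu h\sum_{i=0}^5(|s_{j+i}|-|s_j|)a_{i+1}$. Moreover,
$$s_{j+i}=s_j+\nu hG_jb_i+O(h),\qquad (b_0,\dots,b_5)=\tfrac12(0,1,4,5,4,1),\tag{7}$$
where $b_i=\sum_{l<i}a_l$. The sum is therefore $O(\nu^2h^2|G_j|+h^{3/2})$. When $\pm s\ge0$, the identity $\sum b_ia_{i+1}=-\frac{21}4$ shows that it equals $\pm\frac{21}4\nu^2h^2G_j+O(h^{3/2})$. Finally, $\frac{21}4\nu^2h^2=6h\gamma$. ∎

### Proof of Theorem 1(ii)

If the plant state is bounded, then $z_j$, $s_j$ and $q_j$ are $O(j)$. It thus suffices to prove that $q_j$ grows exponentially.

Suppose first that $\nu h\ge8\tau$. Eliminating $e$ from (1) gives
$$s_{j+2}-(2-c_1h)s_{j+1}+(1-c_1h+c_0h^2)s_j=-hq_j\sigma_j .$$
Hence $|s_j|+|s_{j+1}|+|s_{j+2}|\ge hq_j/2$, and $q_{j+3}\ge(1-\tau h)^3(1+4\tau h)q_j$. For small $h$, every solution with $q_0>0$ grows exponentially.

For $\nu h<8\tau$, it suffices to treat sequences $h\to0$ along which $\gamma\to\gamma_*\in(\tau c_0,\infty]$. Suppose $\gamma_*$ is finite. By Lemma 3, the six-step matrix of the linear version of (4) is $\exp(6hA_h)$, where
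$$A_h\to A=\begin{pmatrix}-\kappa&1&0\\-1&-\lambda&\gamma_*\\1&0&-\tau\end{pmatrix},\qquad \det(\varsigma I-A)=(\varsigma+\tau)(\varsigma^2+c_1\varsigma+c_0)-\gamma_*.\tag{8}$$
This polynomial has a root $r>0$. Its remaining factor, $\varsigma^2+(c_1+\tau+r)\varsigma+(\gamma_*-\tau c_0)/r$, is Hurwitz.

For the solution of $\dot Z=AZ$ starting at $(0,0,1)$, the Laplace transform of $s$ is $\gamma_*/\det(\varsigma I-A)$. Thus $\exp(-rt)s(t)$ is the step response of a stable second-order filter without zeros. It is positive for $t>0$ and has a positive limit. The solution starting at $(0,1,0)$ has $\dot s(0)=1$. Adding a small positive multiple of it, we obtain a solution with $s(0)=0$ and
$$\exp(-rt)s(t)\ge\frac{\min\{t,1\}}C,\qquad \exp(-rt)G(t)\ge\frac1C,\qquad \exp(-rt)\|Z(t)\|\le C .$$

Let $r_h$ be the leading eigenvalue of $A_h$. By the spectral gap, $\exp((A_h-r_hI)t)$ and its derivative converge uniformly on $[0,\infty)$. The three inequalities therefore persist for $A_h$ and $r_h$, and for all nearby initial vectors with $s=0$.

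At multiples of six we now have $s_j\ge0$ and $\|Z_j\|\le CG_j$. Since $\nu\to\infty$ and $b_i\ge\frac12$ for $1\le i\le5$, (7) gives $s>0$ at the intermediate indices, and (5) holds at every index. These growing solutions therefore solve (1).

If $\gamma_*=\infty$, put $\varrho=\gamma^{1/3}$ and replace $(h,\nu,E,G)$ by $(\varrho h,\nu/\varrho^2,E/\varrho,\varrho G)$. This preserves (4) and (5), except that $\kappa,\lambda,\tau$ are divided by $\varrho$ and the term $-s_j$ in the second equation is divided by $\varrho^2$. The new $\gamma$ equals $1$. The new step is $O(h^{2/3})$, because $\nu h<8\tau$. The proof of Lemma 3 is unaffected, and the argument above applies with the limiting polynomial $\varsigma^3-1$. ∎

### Proof of Theorem 1(i)

By scaling and the bound $R_{j+1}\le C(R_j+k)$, exponential ISS follows by iterating this halving property:

**(H)** There are $J$ and $k_0>0$ such that every solution with $R_0=1$ and $k\le k_0$ has $R_j\le\frac12$ for some $j\le J$.

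Suppose that (H) fails along a sequence $h\to0$. Pass to a subsequence with $\nu\to\nu_*\in[0,\infty]$ and $\gamma\to\gamma_*<\tau c_0$. For any horizons $T(h)\to\infty$ and any positive bounds $k(h)\to0$, there are then solutions with
$$R_0=1,\qquad R_j>\tfrac12\quad\text{for }jh\le T(h).\tag{9}$$

**Step 1: Onset of chattering.** Suppose $\nu_*=0$. Combining (3) with $q_j\le\exp(-\tau jh)+(\nu/\tau)\max_{i<j}|s_i|$ gives $R_j\le C$ and $q_j\le\exp(-\tau jh)+o(1)$. Applying (3) on $[t,2t]$, for a large fixed $t$, contradicts (9).

Now let $\nu_*>0$. By (3) and (9), $q_j$ exceeds a fixed positive level within bounded time, and $R_j\le C$ at the first such index. Make that index the time origin, and put
$$\xi_j=e_j/q_j,\quad p_j=s_j/q_j,\quad \rho_j=\nu|p_j|-\tau,\quad \beta_j=\lambda+\rho_j,\quad B_j=1+\nu|p_j|.$$
Since $q_j\ge q_0(1-\tau h)^j$, we have $k/q_j\to0$ on bounded time intervals. Only such intervals are used when $\nu_*<\infty$. When $\nu_*=\infty$, we choose $k(h)$ after $T(h)$, so small that $\nu k/q_j\le h$ on the whole horizon. Then $q_{j+1}=(1+h\rho_j)q_j$ and
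$$
\begin{aligned}
\xi_{j+1}-\xi_j+\sigma_j&=-h\big(\rho_j\xi_{j+1}+\lambda\xi_j+p_j+o(1)\big),\\
(1+h\rho_j)p_{j+1}&=(1-\kappa h)p_j+h\xi_j .
\end{aligned}\tag{10}
$$

Choose constants $X\ge|\xi_0|+3$ and $P\ge|p_0|$ with $\nu P^2\ge\tau P+X$. We claim that $|p_j|\le P$ and $|\xi_j|\le X$, by induction. For $p$, it suffices that $|p_j|+hX\le P(1-\tau h+\nu h|p_j|)$. This inequality is affine in $|p_j|$ and holds at $0$ and at $P$. For $\xi$, we have $|\xi_1|\le|\xi_0|+2$, and afterwards (2) gives
$$|\xi_{j+1}|\le\max\{|\xi_j|-1,\,2\}+o(1).$$

After discarding a bounded number of steps, we thus have $|\xi_j|\le3$ and $R_j\le Cq_j$. Lemma 2 applies with $\varepsilon=O(h^{1/2})$. Over any bounded number of steps, (10) shows that $p$ varies by $o(1)$ and $\nu|p|$ by $O(\nu hB)=o(B)$. In case (b) of that lemma, $y$ varies by $O(hB)$. Summing (10) over a lobe or a cycle of length $\ell$, with $\Sigma=\sum N_i$, gives
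$$\Delta y=-h\big[\beta(\Sigma+\ell y)+\ell p+o(B)\big],\tag{11}$$
where the variables are evaluated at its first index.

**Step 2: The case $0<\nu_*<\infty$.** The sequences $Y_j=\xi_j+\sum_{i<j}\sigma_i$, $p_j$ and $\log q_j$ have increments $O(h)$. Along a subsequence they converge locally uniformly to Lipschitz functions, and $\xi_j$ converges weak-\* to a function $\bar\xi$. Almost everywhere,
$$\dot Y=-p-\beta\bar\xi,\qquad \dot p=\bar\xi-(\kappa+\rho)p,\qquad \dot q=\rho q .$$
Let $m=Y-\lfloor Y\rfloor-\frac12$, and consider the locally Lipschitz function $V=\frac12q^2(p^2+m^2)$.

Where $Y\notin\mathbb Z$, Lemma 2(a) gives $\bar\xi=m$, so $\dot V=-q^2(\kappa p^2+\lambda m^2)$.

Almost everywhere on $\{Y\in\mathbb Z\}$, we have $\dot Y=0$, and $|\bar\xi|\le\frac12$ by Lemma 2(c). There,
$$\dot V=-q^2\big(\kappa p^2+\tfrac\lambda4\big)+q^2\beta\big(\tfrac14-\bar\xi^2\big).$$
If $\beta\le0$, the last term is nonpositive. If $p=0$, then $\dot V=-2\tau V$ at almost every such time. We show that the last term vanishes almost everywhere in the remaining case.

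Fix a time with $Y\in\mathbb Z$, $\beta>0$ and, by symmetry, $p<0$. On a small neighbourhood and for small $h$, Lemma 2(b) applies, $\beta_j>0$, and $-p_j-\beta_jy_j\ge\eta$ for some $\eta>0$. By (11), any lobe or cycle with $\Sigma\le0$ raises $y$ by at least $\eta h$.

Group the lobes into cycles that begin with a positive lobe. Every cycle other than long–short ends with $y>0$. Indeed, either its first lobe is short, so the cycle starts with $y\ge0$ and has $\Sigma\le0$, or its second lobe is long and so starts with $y\ge0$. Once this happens, all later cycles begin with a short lobe and raise $y$.

In the limit, the neighbourhood therefore splits into two intervals, one of which may be empty. On the first, all cycles are long–short, so $\bar\xi=\frac12$ almost everywhere on $\{Y\in\mathbb Z\}$. On the second, $Y$ is strictly increasing, so $\{Y\in\mathbb Z\}$ is a null set. The last term thus vanishes as claimed.

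Consequently $\dot V\le-2cV$ almost everywhere. Then $s=qp\to0$, and $\dot q=\nu_*|s|-\tau q$ gives $q\to0$. This contradicts (9), since $R_j\le Cq_j$.

**Step 3: If $\nu_*=\infty$, the motion locks.** Suppose that $\operatorname{dist}(\xi_j,\mathbb Z)\le\frac14$ up to time $T_1$. Put $M=\tau-c/2$. Consider a cycle that starts with $\nu|p|\ge M$ and whose first lobe has the sign of $p$, say $p>0$. At its start,
$$\beta\ge c/2,\qquad \beta\asymp B\asymp\nu p,\qquad p=o(B),\qquad hB=o(p).$$
Writing $p^+$ for the value at the start of the next cycle, (10) and (11) give
$$\Delta y=-h\beta(\Sigma+\ell y+o(1)),\qquad p^+=\frac{(1-\kappa h)^\ell p+h(\Sigma+\ell y+o(p))}{\prod_i(1+h\rho_i)} .\tag{12}$$

If the first lobe is long, then $y\le0$ and that lobe lowers $y$. The second lobe is then short, and $\Sigma+\ell y=3+6y\ge\frac32$. Thus $\Delta y\le-ch/2$. Also $\nu p^+\ge M$, because $p^+>p$ when $\nu p\le2M$, and $p^+\ge(1-o(1))p$ otherwise. The next cycle is therefore of the same kind, and $y$ falls below $-\frac14$ within time $4/c$.

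Before time $T_1-4/c$, the first lobe must hence be short. If the second is long, then $\Sigma+\ell y\le-\frac32$. If it is short, then $y$ passes from nonnegative to nonpositive in two steps, so $\Sigma+\ell y=O(hB)=o(p)$. Since $\rho_i\ge-c/2-o(1)$ and $\ell\ge4$, in both cases (12) gives
$$0<p^+\le(1-ch)p .$$

Whenever $\nu|p|\ge M+c/8$, such a cycle begins within eight steps. These cycles then continue until $\nu|p|<M$. As $\nu|p|$ varies by only $o(B)$ within a cycle, it follows that $\nu|p|\le\tau-c/4$ from time $O(\log\nu)$ until time $T_1-5/c$. On this interval $q$ decays at rate at least $c/4$. This contradicts (9) if $T_1=T_1(h)$ is large enough.

Hence $\operatorname{dist}(\xi_j,\mathbb Z)>\frac14$ at some time up to $T_1(h)$. By Lemma 2(a), a bounded number of steps later the motion is locked, at phase zero, with
$$|E|\le q/3,\qquad |s|\le Pq.\tag{13}$$

**Step 4: Locked motion decays.** We claim that there is a fixed $t_*$ with the following property. For small $h$, a locked state satisfying (13) remains locked for $6\lfloor t_*/6h\rfloor$ steps, and then satisfies (13) again with $\|Z\|$ at least halved.

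Take any sequence of such states, normalised by $\|Z_0\|=1$. Then $q_0\ge1/C$, and the normalised disturbance bound tends to zero. By Lemma 3, Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence of the solutions of (4) converges locally uniformly. With $v=E-\kappa s$ and $D=|s|-\tau G$, the limit satisfies
$$\dot s=v,\qquad \dot v=-c_1v-c_0s+F,\qquad \dot G=D,\tag{14}$$
where $F$ is locally bounded and equals $\gamma_*G\operatorname{sgn}s$ wherever $s\ne0$. Since $v=0$ almost everywhere on $\{s=0\}$, we have $vF=\gamma_*G\frac{d}{dt}|s|$ and $sF=\gamma_*G|s|$ almost everywhere.

Put $\alpha=c_0-\gamma_*/\tau>0$, and consider the Lyapunov function
$$W=\tfrac12v^2+\tfrac\alpha2s^2+\tfrac{\gamma_*}{2\tau}D^2+\epsilon\big(sv+\tfrac{c_1}2s^2\big)+\epsilon^2G^2 .$$
Along (14),
$$
\begin{aligned}
\dot W&=-(c_1-\epsilon)v^2-\gamma_*D^2-\epsilon\alpha s^2-\epsilon\tfrac{\gamma_*}\tau|s|D+2\epsilon^2GD\\
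&\le-(c_1-\epsilon)v^2-(\epsilon\alpha-C\epsilon^2)s^2-\epsilon^2\tau G^2 .
\end{aligned}
$$
For small fixed $\epsilon>0$, $W$ is comparable to $\|Z\|^2$ and decays exponentially. Choose $t_*$ so that every such limit has $\|Z(t_*)\|\le\frac14$.

It remains to verify (5). On $[0,t_0]$ we have $|E_j-E_0|\le Ct_0+o(1)$ and $q_j\ge(1-\tau t_0)q_0$. So (13) implies (5) there, for a small fixed $t_0$. Next, $G(t_0)>0$, since otherwise $G$, $s$ and $E$ would all vanish on $[0,t_0]$. Thus $G$ is bounded away from zero on $[t_0,t_*]$, and $|E_j|/(\nu G_j)\to0$ there. Together with $|p_j|\le P$ from Step 1, this proves the claim.

At the locking time, $\|Z\|$ is bounded in terms of $h$ alone. Also $R\le C\nu\|Z\|$. Iterating the claim therefore gives $R\le\frac12$ by a time that depends only on $h$. Choosing $T(h)$ beyond that time contradicts (9). ∎

**Remark 1.** Steps 1 and 2 allow arbitrary $T(h)\to\infty$ and $k(h)\to0$. For bounded $\nu$, property (H) therefore holds with $Jh$ bounded and $k_0$ independent of $h$ and $\mu$. On bounded time intervals, (3) and Gronwall's inequality give $R_j\le C(R_0+k)$. Hence
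$$\limsup_jR_j\le Ck\quad\text{for bounded }\nu\text{ and small }h.\tag{15}$$

**Remark 2.** The switching signal passes through three summations, into $e$, $s$ and $\hat k$. It leaves in $\hat k$ a ripple of relative size $\mu h^3$, which is then multiplied by the switching signal itself. The mean of the product is the term $\frac78\mu h^3\hat k\operatorname{sgn}s$ in (6). With $\hat k\approx\mu|s|/\tau$, it acts as a negative stiffness $\gamma/\tau$ against the stiffness $c_0$. Comparing amplitudes alone, as at the start of the proof of (ii), detects instability only at order $h^{-2}$.

## IV. Sliding Accuracy with Unknown Bound on the Disturbance Rate

**Theorem 2.** *Fix $\kappa,\lambda,\tau>0$ and $\delta\in(0,1)$, and let $\mu_a=2\kappa\tau/h$. Under Assumptions 1 and 2, the following hold for all sufficiently small $h$.*

*(i) If $0\le\mu\le(1-\delta)\mu_a$, then $C^{-1}(1+\mu)^{-2/3}\le U(h,\mu)\le C(1+\mu)^{-2/3}$.*

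*(ii) If $\mu\ge(1+\delta)\mu_a$, then $U(h,\mu)\ge(1-\delta)/(1+\kappa\lambda)$.*

*(iii) $C^{-1}h^{2/3}\le\inf_{\mu\ge0}U(h,\mu)\le Ch^{2/3}$.*

*Proof.* **Upper bound in (i).** Let $k=1$. By (15), we may restrict attention to late indices, where $R_j\le C$. This settles $\mu\le1$. For $\mu\ge1$, put $\theta=\mu^{-1/3}$, so that $\theta/h\to\infty$. Let $\Lambda$ be a large constant, fixed below.

First consider an index with $\hat k_j\le\Lambda$. Since $\hat k_{i+1}\ge(1-\tau h)\hat k_i$, we have $\hat k_i\le C$ over the preceding time $\theta$. Summing the adaptation law over this window gives $\mu h\sum|s_i|\le C$, so the mean of $|s_i|$ is at most $C\theta^2$.

Choose an index with $|s_i|\le C\theta^2$ in each of the first and last thirds of the window. Some difference quotient $v_i=(s_{i+1}-s_i)/h$ between them is $O(\theta)$. By (1), $|v_{i+1}-v_i|\le Ch$ on the window, so all the $v_i$ there are $O(\theta)$. Hence
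$$|s_j|\le C\theta^2,\qquad |e_j|\le C\theta.\tag{16}$$

Next consider a subsequent run of indices with $\hat k_j>\Lambda$. On it, $f_j/q_j$ and $q_{j+1}/q_j-1$ are $O(1/\Lambda)$, with constants independent of $\Lambda$. The bounds (16) extend to its first two indices. From then on, for large $\Lambda$, (2) gives
$$|e_{j+1}|\le\max\{|e_j|-q_j/2,\ 5q_j/2\}.$$
So $|e_j|$ falls by at least $h$ per step until $|\xi_j|\le3$, which persists for the rest of the run. This phase takes time $O(\theta)$ and adds $O(\theta^2)$ to $|s|$.

Thereafter Lemma 2 applies with $\varepsilon=O(1/\Lambda)$. Take $\eta=\delta/6$, then $L$ from part (c), and then $\Lambda$ large. If $Q$ bounds $q_j$ at late indices, then within the run
$$|s_{j+L}|\le(1-\kappa h)^L|s_j|+Lh(\tfrac12+2\eta)Q .$$
Consequently $S=\limsup|s_j|$ satisfies
$$S\le C\theta^2+(\tfrac12+3\eta)Q/\kappa .$$
This also holds if a run never ends, since its initial value is then forgotten. Any $Q>\nu S/\tau$ is admissible, and $\nu\le2(1-\delta)\kappa\tau$. Thus $S\le C\theta^2+(1-\delta^2)S$, which proves the upper bound.

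**Lower bound in (i).** We prove it for all $\mu\le2\mu_a$. Let $\theta=\eta(1+\mu)^{-1/3}$, with $\eta>0$ small and fixed. Hold $d$ constant until $R_j\le h^2$, which occurs by Theorem 1(i). Then give $d$ slope one for $\lfloor\theta/h\rfloor$ periods, so that $\frac12\le w_j\le1$.

During this pulse, as long as $\hat k\le\frac14$, we have $|e|\le C\theta$ and $|s|\le C\theta^2$. Hence $\hat k\le h+C\mu\theta^3<\frac14$, and these bounds hold throughout the pulse. It follows that $e_{j+1}-e_j\ge h/8$, so $s$ reaches $\theta^2/C$. Repeating the procedure indefinitely gives the lower bound.

**Proof of (ii).** It suffices to treat sequences $h\to0$ with $\gamma\to\gamma_*\in[0,\infty]$. If $\gamma_*>\tau c_0$, then $U=\infty$ by Theorem 1(ii).

Otherwise, seek a 6-periodic solution of the linear version of (4) with $s_0=1$ and constant $w$. By Lemma 3, the three linear equations for $(E_0,G_0,w)$ converge to a nonsingular system with solution
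$$E_0=\kappa,\qquad G_0=1/\tau,\qquad w=c_0-\gamma_*/\tau .$$
For small $h$ the periodic solution thus exists and has $s_j>0$. It satisfies (5), because $\nu/(2\tau)\ge(1+\delta)\kappa$. A ramp of slope at most $c_0+o(1)$ in modulus therefore sustains $s_j=1+o(1)$ in (1). Scaling gives (ii).

**Proof of (iii).** For the upper bound, take $\mu=\mu_a/2$ in (i). For the lower bound, combine the estimate for $\mu\le2\mu_a$ with (ii). ∎

**Remark 3.** The value $1/(1+\kappa\lambda)$ is the steady error that a unit ramp leaves when the switching term is deleted. Beyond $\mu_a$, the chattering is wide enough to contain the bias $E\approx\kappa s$ without any change in the sequence of signs, so the switching no longer opposes that bias.

**Remark 4.** The proofs use compactness and do not give a numerical bound on how small $h$ must be. The stability and accuracy statements concern $(s,e,\hat k)$ at the sampling instants. The sampled terminal dynamics of $\mathbf x$ on the manifold are not analysed.

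## V. Illustrative Example

The third-order example of [1] uses $\kappa=\lambda=\tau=5$ and $\mu=2$. Under a ramp of slope $k$, the ideal loop has the equilibrium $s=k/(c_0+\mu/\tau)=k/26.4$, against $k/26$ without switching. A substantial reduction of this error by adaptation thus requires a much larger $\mu$.

For these parameters,
$$\mu_a=50/h,\qquad \mu_c=\sqrt{1040/7}\;h^{-3/2}\approx12.19\,h^{-3/2}.$$
At $h=10^{-3}$, these leading-order formulas give $5\times10^4$ and $3.85\times10^5$.

For $\mu=2\mu_c$ we have $\gamma=520$. The polynomial in (8) becomes $(\varsigma+5)^3+(\varsigma+5)-520$, whose positive root is $3$. The solutions constructed in Theorem 1(ii) then grow like $\exp((3+o(1))t)$, although the ideal loop is stable with the same parameters.

## VI. Performance Comparison

When a bound on $k$ is known, sampled super-twisting control attains accuracy of order $h^2$, which is optimal [8]. By Theorem 2(iii), no choice of $\mu$ brings the Euler implementation of ADO-FOITSMC, with its other parameters fixed, below order $h^{2/3}$.

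The instability can be removed by the clipping idea underlying implicit discretisation [7]. The value $\zeta_{j+1}$ is first needed at time $(j+1)h$, when $e_j=(\omega_{j+1}-\omega_j)/h$ is available. One may therefore replace $q_j\sigma_j$ in (1) by
$$\min\{q_j,|e_j|/2\}\operatorname{sgn}e_j=\theta_je_j,\qquad 0\le\theta_j\le\tfrac12 .$$
For small $h$, the matrix $\left(\begin{smallmatrix}1-\kappa h&h\\-h&1-\lambda h-\theta\end{smallmatrix}\right)$ has norm at most $1-ch/2$ at $\theta=0$ and at $\theta=\frac12$. By convexity the same holds between these values. The modified error dynamics are therefore exponentially ISS for every $\mu\ge0$. This modification uses the magnitude of the backward difference as well as its sign.
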